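# Mechanical Momentum Survives Learning in Ridgeless Return Prediction with Many Persistent Predictors

Claude

*Autonomous unpublished manuscript*

Ridgeless regression on Random Fourier Features (RFF) of persistent predictors yields a volatility-timed momentum strategy in short training windows. I show that the momentum survives windows of length $T=e^{\alpha K}$, for every $\alpha>0$. The model has infinitely many features and $K\to\infty$ isotropic, nearly integrated Gaussian predictors, normalized to constant length. With Gaussian RFF of frequency scale $\gamma$, the limiting weight on the latest return is $\exp\{-\max(\gamma,\Gamma)^2\sigma^2/2\}$. Here $\sigma$ is current predictor volatility and $\Gamma$ is an explicit function of $\alpha$. I also find the limiting weights on recent returns for a class of kernels that includes the Laplace and Matérn kernels. With conventionally scaled kernels and exogenous predictors, the regression learns any polynomial expected return function of bounded degree without asymptotic bias, yet it still extrapolates the latest return surprise. Any fixed ridge penalty then removes the effect.

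## I. Introduction

Overparametrized regressions can fit their training data exactly and still predict well [Bartlett, Long, Lugosi, and Tsigler (2020), Liang and Rakhlin (2020)]. Kelly, Malamud, and Zhou (2024) (KMZ) apply this idea to market timing with thousands of RFF built from $K=15$ predictors. Nagel (2025) explains their results for 12-month windows. The ridgeless forecast is a kernel-weighted sum of past returns. Persistent predictors put the weight on recent months, especially when predictor volatility is low. The resulting momentum position is taken even in data that exhibit reversals.

Nagel attributes this to the short window. Given a long history, he argues, the estimator would find many earlier dates with similar predictors and average the returns that followed them. This raises the question of how far his result extends. How much data does the ridgeless regression need before it stops extrapolating last month's return?

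I give an exact answer in a model with many isotropic, highly persistent predictors. Let $T=e^{\alpha K+o(K)}$, and define $\beta>0$ and $\Gamma>0$ by

$$\alpha=(1+\beta)\log(1+\beta)-\beta\log\beta,\qquad \Gamma^2=\beta(1+\beta). \tag{1}$$

With Gaussian RFF, the weights on recent returns are asymptotically those of a short-window regression whose frequency scale $\gamma$ has been replaced by $\max(\gamma,\Gamma)$. As far as these weights are concerned, a long history only narrows the kernel. The momentum weight stays positive for every $\alpha$, and it still falls with volatility.

The reason is that $T$ observations pin down the components of a function up to polynomial degree about $\beta K$. A ridgeless regression must also fit the latest return exactly, and only the higher-degree components are free to do so. The smoothest of these have frequency $\Gamma$. One month's movement in the predictors is too small to decorrelate them, so part of the latest surprise passes into the next forecast.

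This mechanism does not require a failure to learn. In Section III, the forecast is asymptotically unbiased for a nonlinear expected return function. It nevertheless has a negative expected payoff under sufficiently strong reversals. Section IV shows that a ridge penalty removes the momentum and leaves the learning intact. In these windows, the cause of mechanical momentum is interpolation.

This paper relates to two literatures. Buncic (2025), Fallahgoul (2025), and Guo, Huang, Li, and Yu (2026) question the interpretation of KMZ's evidence, and Kelly and Malamud (2025) defend it. The kernel reading of the strategy, the momentum mechanism, and the reversal test are due to Nagel (2025).

In statistics, Ghorbani, Mei, Misiakiewicz, and Montanari (2021) study independent samples of size polynomial in $K$. They show that kernel regression learns the low-degree spherical harmonics while the rest of the kernel acts as a ridge penalty; see also Zhang, Lu, and Lin (2024). I borrow their split by degree. With persistent predictors, the high-degree part instead acts as a fictitious autocorrelated error, which the forecast extrapolates as in Goldberger (1962). Medvedev, Vardi, and Srebro (2024) consider exponential sample sizes, with independent observations and under a Gaussian universality ansatz. Atanasov, Zavatone-Veth, and Pehlevan (2024) allow a test point correlated with the training data, in linear regression with Gaussian covariates and proportional asymptotics. The results here combine a nonlinear kernel, exponential sample size, and a dependent test point, and they use no universality assumption. The main new step is Lemma 4, which shows that the kernel conditioned on a long history is almost deterministic.

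## II. Properties of Ridgeless Forecasts when the Training Window Is Long

### II.A. Preliminaries: Persistent Predictors and Rotation-Invariant Kernels

All limits are taken as $K\to\infty$ with $K^{-1}\log T\to\alpha\in(0,\infty)$. I index observations by their lag $i=0,\dots,T$ from the forecast date $t$.

Let $0=\tau_0<\tau_1<\cdots$ be nonrandom, with increments $\sigma_i^2=\tau_i-\tau_{i-1}$ in a fixed compact subset of $(0,\infty)$. Let $u_0,\dots,u_T\in\mathbb R^K$ be jointly Gaussian with mean zero. Their covariances and the predictor vectors $y_i=x_{t-i}$ are

$$\mathbb E[u_iu_{i'}']=e^{-|\tau_i-\tau_{i'}|/(2K)}I_K,\qquad y_i=\sqrt K\,u_i/\|u_i\|. \tag{2}$$

Before normalization, each predictor is an AR(1) process with unit variance and autocorrelation $1-O(1/K)$. The latest movement has length $\|x_t-x_{t-1}\|=\sigma_1+o_p(1)$, so $\sigma_1$ measures current predictor volatility.

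As the number of features grows, the ridgeless RFF forecast converges to its kernel form, which I study directly:

$$\hat r_{t+1|t}=\sum_{i=1}^Tw_i\,r_{t-i+1},\qquad w=G^{-1}g,\qquad G_{ii'}=k(y_i,y_{i'}),\quad g_i=k(y_i,y_0). \tag{3}$$

The features are not standardized within the window.

A continuous rotation-invariant kernel on the sphere with $k(x,x)=1$ has an expansion

$$k(x,y)=\sum_{j\ge0}a_jQ_j(x'y/K),\qquad a_j=\lambda_jD_j,\qquad \sum_ja_j=1. \tag{4}$$

Here $D_j$ is the dimension of the spherical harmonics of degree $j$, and $\lambda_j$ is their eigenvalue. The function $Q_j$ is the Gegenbauer polynomial normalized by $Q_j(1)=1$. Write $V(m)=\sum_{j\ge m}a_j$. I call a sequence of kernels *regular* if two conditions hold.

**(R1)** $\lambda_0\ge\lambda_1\ge\cdots>0$, and there is a constant $A$ such that $\lambda_{j+1}\ge K^{-A}\lambda_j$ for $j\le K^2$.

**(R2)** There is a probability measure $\pi$ on $[\beta,\infty)$ with the following property. Whenever $m/K\to\beta$, the distribution of $j/K$ under the weights $a_j/V(m)$, $j\ge m$, converges weakly to $\pi$.

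Condition (R2) excludes kernels with a spike much narrower than one month's predictor movement. Such spikes imitate a ridge penalty (Haas, Holzmüller, von Luxburg, and Steinwart 2023).

### II.B. A Long Window Deletes the Low Frequencies and Leaves Momentum

Define

$$\psi(d)=\int e^{-b(1+b)d/2}\,\pi(db). \tag{5}$$

This is the limiting correlation at squared distance $d$ after all degrees below $\beta K$ have been deleted from the kernel.

**Theorem 1.** *Let the predictors follow (2) and let the kernel be regular. Fix an integer $p\ge4$, put $N=K^p$, and let $w^*\in\mathbb R^N$ solve*

$$\sum_{i'=1}^N\psi(|\tau_i-\tau_{i'}|)\,w^*_{i'}=\psi(\tau_i),\qquad i=1,\dots,N. \tag{6}$$

*Then $\sum_{i=1}^N(w_i-w_i^*)^2\to0$ in probability. The weights $w_i^*$ are nonnegative, their sum is at most one, and*

$$\frac{\psi(\sigma_1^2)-\psi(\sigma_1^2+\sigma_2^2)}{1-\psi(\sigma_2^2)}\ \le\ w_1^*\ \le\ \psi(\sigma_1^2)\ \le\ e^{-\Gamma^2\sigma_1^2/2}. \tag{7}$$

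*The lower bound in (7) is bounded away from zero as $K\to\infty$.*

The proof is in Appendix B. The theorem covers any polynomial number of recent lags. It does not describe the weights on older returns, and none of the results below needs them.

### II.C. With Gaussian Features, a Long Window Narrows the Kernel

Two families cover the usual choices of RFF.

*Gaussian frequencies.* Here $k(x,y)=\exp(-\gamma_K^2\|x-y\|^2/2)$, where $\gamma_K\to\gamma\in[0,\infty)$ and $1/\gamma_K$ is at most polynomial in $K$. KMZ use $\gamma=2$. The conventional scaling $\gamma_K\propto K^{-1/2}$ has $\gamma=0$.

*Heavy-tailed frequencies.* Here $k(x,y)=\mathbb E\exp(-\xi\|x-y\|^2/(2K))$. The variable $\xi>0$ has a fixed distribution with $\mathbb P(\xi>v)\sim cv^{-\nu}$ as $v\to\infty$, for some $c,\nu>0$. This family includes the Matérn kernels. The Laplace kernel $\exp(-\|x-y\|/\sqrt K)$ has $\nu=1/2$.

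**Corollary 1.** *Both families are regular for every $\alpha>0$. With Gaussian frequencies,*

$$w_1^*=\exp\left(-\tfrac12\max(\gamma,\Gamma)^2\sigma_1^2\right),\qquad w_2^*=\dots=w_N^*=0. \tag{8}$$

*With heavy-tailed frequencies, $\psi(d)=\int_1^\infty e^{-\Gamma^2vd/2}\,\nu v^{-\nu-1}\,dv$.*

Equation (8) is a volatility-timed momentum weight. Once $\Gamma>\gamma$, it no longer depends on the researcher's choice of $\gamma$, and it attains the upper bound in (7).

The formula also shows how much data it takes to reduce the weight. To bring it down to a level $\theta<e^{-\gamma^2\sigma_1^2/2}$, it is necessary and sufficient that $\Gamma^2\ge2\log(1/\theta)/\sigma_1^2$. Since $\Gamma\sim e^{\alpha-1}$ for large $\alpha$, doubling $\Gamma$ then requires roughly $2^K$ times as many observations.

**Table I. Limiting Weight on the Latest Return**

The table evaluates (8) at $\alpha=(\log T)/15$ and $\sigma_1^2=0.3$. These values correspond to 15 predictors with monthly autocorrelation 0.99. The entries illustrate the limit formula. They are not finite-sample bounds or estimates for KMZ's data.

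| $T$ (months) | $\Gamma^2$ | $w_1^*$ with $\gamma=0$ | $w_1^*$ with $\gamma=2$ |
|---|---|---|---|
| 1,200 | 0.19 | 0.97 | 0.55 |
| $10^6$ | 0.69 | 0.90 | 0.55 |
| $10^{12}$ | 5.2 | 0.46 | 0.46 |
| $10^{15}$ | 13.4 | 0.13 | 0.13 |

## III. Mechanical Momentum Coexists with Learning

Suppose now that

$$r_{s+1}=\mu(x_s)+e_{s+1}. \tag{9}$$

The function $\mu$ is a polynomial whose degree and second moment are bounded as $K$ grows. The shocks $e$ are stationary, have mean zero, and are independent of the predictors. Their autocovariances $c_0>0,c_1,c_2,\dots$ are fixed and vanish beyond some lag. Let $\mathbb E_x$ denote expectation conditional on the predictors, and write $\mu_t=\mu(x_t)$.

I call a kernel *wide* if it has heavy-tailed frequencies, or Gaussian frequencies with $\gamma^2<\min(\Gamma^2,\alpha/2)$. The conventionally scaled Gaussian kernel is wide for every $\alpha>0$. A Gaussian kernel with fixed $\gamma$ is wide for all large $\alpha$.

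**Proposition 1.** *Under (2) and (9), the ridgeless forecast with a wide kernel satisfies*

$$\mathbb E_x[\hat r_{t+1|t}]=\mu_t+o_p(1), \tag{10}$$

$$\mathbb E_x[\hat r_{t+1|t}\,r_{t+1}]=\mu_t^2+\sum_{i=1}^Nw_i^*c_i+o_p(1). \tag{11}$$

*If the shocks are IID, then $\mathbb E_x(\hat r_{t+1|t}-\mu_t)^2\ge c_0(w_1^*)^2-o_p(1)$. In that case the Sharpe ratio of the timing return, conditional on the predictors, satisfies*

$$SR^2\le\frac{\mu_t^2}{c_0}\cdot\frac{\mu_t^2}{\mu_t^2+c_0(w_1^*)^2}+o_p(1). \tag{12}$$

Equation (10) says that the regression has learned the signal. Equation (11) says that it also holds a momentum position, whatever the sign of the return autocorrelations. The MA(2) component in Nagel's reversal experiment has $c_1=-0.0016$ and $c_2=-0.002$. With these autocovariances and $\mu_t$ equal to one percent a month, the limit in (11) is negative whenever $w_1^*>1/16$.

The position is costly without reversals, too. An investor who knows $\mu$ has squared Sharpe ratio $\mu_t^2/c_0$. If that investor's monthly Sharpe ratio is 0.2 and $w_1^*=0.9$, the bound in (12) leaves the ridgeless strategy less than 22 percent of it.

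## IV. Shrinkage Removes the Momentum

Replace the weights in (3) by $w^z=(G+zI)^{-1}g$, with $z>0$ fixed. When the loss is an average of squared errors, this is a penalty of only $z/T$.

**Proposition 2.** *Under (2) and (9), with a wide kernel and any fixed $z>0$, both $\|w^z\|$ and $\mathbb E_x(\hat r^{\,z}_{t+1|t}-\mu_t)^2$ converge to zero in probability.*

The conditional expected timing return is then $\mu_t^2+o_p(1)$ under momentum and reversals alike. The data contain enough information to recover $\mu$, and the features are rich enough to represent it. The momentum term in (11) comes from the requirement of an exact fit.

## V. Conclusion

Nagel's mechanical momentum extends far beyond short windows. In the model studied here, it is present at every exponential window length, and its size is given by an explicit formula. It persists after the regression has learned the expected return function. A failed reversal test therefore does not by itself show that nothing was learned. Nor does a long training window show that the performance of a ridgeless strategy is free of mechanical momentum.

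These results are asymptotic in the number of predictors. They assume isotropic, exogenous predictors and infinitely many unstandardized features. How closely (8) describes a small set of correlated predictors remains an empirical question.

# Appendix

## A. Notation and Basic Estimates

Throughout, $K$ is large. The positive constants $c,C$ do not depend on $K$ and may change from line to line. I write $X\lesssim Y$ for $X\le e^{o(K)}Y$, and "whp" for "with probability tending to one." Integrals and $L^q$ norms on the sphere use the uniform probability measure.

**Spherical harmonics.** I use the following standard facts (Atkinson and Han 2012, Chapter 2). The projection $\Pi_j$ onto degree $j$ has kernel $D_jQ_j(x'y/K)$. The dimensions satisfy

$$\frac{D_{j+1}}{D_j}=\frac{2j+K}{2j+K-2}\cdot\frac{j+K-2}{j+1}. \tag{A.1}$$

If $j/K\to b>0$, then $K^{-1}\log D_j\to(1+b)\log(1+b)-b\log b$. Finally,

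$$Q_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\eta\big)^j,$$

where $\eta$ is one coordinate of a uniform unit vector in $\mathbb R^{K-1}$.

The last formula gives $|Q_j|\le1$. Since $\mathbb P(\eta^2>1/2)\le e^{-cK}$, it also gives

$$|Q_j(t)|\le e^{-j(1-t^2)/4}+e^{-cK}. \tag{A.2}$$

Suppose that $j/K\to b$, $t>0$, and $K(1-t^2)\to d$. The variable $\sqrt K\eta$ converges in distribution to a standard normal $Z$, and the integrand is bounded. Hence

$$Q_j(t)\to\mathbb E\,e^{-bd/2+\mathrm ib\sqrt d\,Z}=e^{-b(1+b)d/2}. \tag{A.3}$$

**The critical degree.** Let $\ell$ be the least $j$ with $D_j\ge T$, so that $\ell/K\to\beta$. By (A.1), for $0\le m\le CK$,

$$D_{\ell+m}\ge Te^{cm},\qquad\sum_{j<\ell-m}D_j\le CTe^{-cm}. \tag{A.4}$$

Put

$$h=\lceil K^{1/2}\rceil,\qquad h'=\lceil K^{3/4}\rceil,\qquad V=V(\ell),\qquad\kappa=e^{\sqrt K}V(\ell-h)/T.$$

Condition (R1) gives $V(j)\le(1+K^A)V(j+1)$ for $j\le K^2$. Therefore

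$$V(\ell\pm h)=Ve^{O(\sqrt K\log K)},\qquad\kappa T=Ve^{O(\sqrt K\log K)}. \tag{A.5}$$

By (R2), $\sum_{j\le CK}a_j\ge1/2$ for some $C$. Thus $\lambda_0\ge e^{-O(K)}$ and $V\ge\lambda_\ell\ge e^{-O(K\log K)}$. In particular, $Te^{-K^2}\le e^{-K}V^2$.

**The function space.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Its norm is $\|f\|_{\mathcal H}^2=\sum_j\|\Pi_jf\|_2^2/\lambda_j$. By Cauchy–Schwarz, for every $m\ge0$,

$$\Big\|\sum_{j<m}\Pi_jf\Big\|_\infty^2\le\|f\|_2^2\sum_{j<m}D_j,\qquad\Big\|\sum_{j\ge m}\Pi_jf\Big\|_\infty^2\le V(m)\|f\|_{\mathcal H}^2. \tag{A.6}$$

For a set of lags $F$, let $\mathcal H_F$ be the subspace of functions that vanish at $y_i$ for all $i\in F$. Its reproducing kernel is the conditional kernel

$$k_F(x,y)=k(x,y)-k(x,y_F)\,G_{FF}^{-1}\,k(y_F,y).$$

The inverse exists almost surely, because the $y_i$ are distinct and all $\lambda_j$ are positive.

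**Exponential correlation matrices.** If the entries of $[e^{-a|\tau_i-\tau_{i'}|}]$ next to the diagonal are at most $\rho<1$, then

$$\lambda_{\min}\big[e^{-a|\tau_i-\tau_{i'}|}\big]\ge(1-\rho^2)/4. \tag{A.7}$$

Indeed, the bidiagonal matrix that maps the corresponding AR(1) process to its standardized innovations has norm at most $2/\sqrt{1-\rho^2}$.

## B. Proofs

Let $L=K^3$. The AR(1) representation writes $u_i$ as a linear combination of independent standard normal vectors $\varepsilon_s$, $i\le s\le T$.

**Lemma 1.** *Dropping the terms with $s\ge i+L$ from every $u_i$ changes the joint law of the predictors by $o(1)$ in total variation.*

*Proof.* For each coordinate, every entry of the $(T+1)\times(T+1)$ covariance matrix $\Sigma$ changes by at most $e^{-cK^2}$. By (A.7), $\lambda_{\min}(\Sigma)\ge c/K$. The Kullback–Leibler divergence between the two Gaussian laws is therefore at most

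$$K\,\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}\|_{\rm Frob}^2\le CK^3T^2e^{-cK^2}\to0.$$

Pinsker's inequality gives the claim. □

All results concern convergence in probability of functions of the predictors. I may therefore use the truncated process from now on. Its law is invariant under a common rotation, and each $y_i$ is uniform on the sphere. Sets of lags at distance at least $L$ from one another are independent.

The next lemma is a standard sampling inequality, in the spirit of Bach (2017).

**Lemma 2.** *Fix $F\subset\{1,\dots,T\}$ with $|F|\ge T/2$. With probability at least $1-e^{-K^2}$,*

$$\|f\|_2^2\le\frac{4L}{T}\sum_{i\in F}f(y_i)^2+\kappa\|f\|_{\mathcal H}^2\qquad\text{for all }f\in\mathcal H. \tag{A.8}$$

*Proof.* Some residue class modulo $L$ contains $n\ge T/(2L)$ lags of $F$. Their predictors are independent. Give $\mathcal H$ the squared norm $\|f\|_2^2+\kappa\|f\|_{\mathcal H}^2$. Evaluation at $y$ is then represented by a vector $v_y$ with squared norm

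$$\sum_j\frac{D_j\lambda_j}{\lambda_j+\kappa}\le\sum_{j<\ell-h}D_j+\frac{V(\ell-h)}{\kappa}\le\bar d:=Te^{-c\sqrt K}.$$

The operator $S=\mathbb E[v_y\otimes v_y]$ satisfies $S\preceq I$ and $\operatorname{tr}S\le\bar d$. The operators $X_i=S-v_{y_i}\otimes v_{y_i}$ are independent and centered, with $\|X_i\|\le\bar d$. For any rank-one projection $P$, we have $\sum_i\mathbb EX_i^2\preceq W:=n\bar d(S+P)$.

For symmetric random matrices with these properties, Theorem 7.7.1 of Tropp (2015) states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge a\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\left(\frac{-a^2/2}{\|W\|+\bar da/3}\right)\quad\text{for }a\ge\|W\|^{1/2}+\bar d/3.$$

The bound is dimension-free. It extends to $\mathcal H$ by restricting to polynomials of degree at most $J$ and letting $J\to\infty$. At $a=n/2$ it is at most $4(\bar d+1)e^{-n/(18\bar d)}\le e^{-K^2}$. Outside this event,

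$$n\|f\|_2^2-\sum_if(y_i)^2\le\tfrac n2\big(\|f\|_2^2+\kappa\|f\|_{\mathcal H}^2\big),$$

which implies (A.8). □

**Lemma 3.** *If $\|f\|_{\mathcal H}\le1$ and $\|f\|_2^2\le\kappa$, then $\|f\|_\infty^2\lesssim V$ and $\|f\|_4^4\le e^{-cK}V^2/T$.*

*Proof.* The first claim follows from (A.4)–(A.6), splitting at degree $\ell$.

For the second, let $Y$ be a harmonic of degree $j\in[\beta K/2,2\beta K]$ with $\|Y\|_2=1$. I first show that

$$\|Y\|_4^4\le e^{-cK}D_j. \tag{A.9}$$

The set $\{y:|x'y/K|>t_0\}$ has measure at most $C\sqrt K(1-t_0^2)^{(K-3)/2}$. Choose a constant $t_0<1$ that makes this at most $e^{-K}/D_j$ for all such $j$. By (A.2), there is a constant $\delta>0$ with $|Q_j|\le e^{-2\delta K}$ on $[-t_0,t_0]$.

The set $E=\{Y^2>e^{-\delta K}D_j\}$ has measure at most $e^{\delta K}/D_j$. Schur's test gives

$$\int_EY^2\le\|1_E\Pi_j1_E\|\le\sup_x\,D_j\int_E|Q_j(x'y/K)|\,dy\le e^{-\delta K}+e^{-K}.$$

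Since $Y^2\le D_j$ everywhere, $\int Y^4\le e^{-\delta K}D_j+D_j\int_EY^2$. This proves (A.9).

Now $\|\Pi_jf\|_2^2\le\min(\kappa,\lambda_j)$. For $j<\ell$ we have $D_j\kappa^2\lesssim V^2/T$. For $j\ge\ell$ we have $D_j\lambda_j^2=a_j^2/D_j\le V^2/T$. By (A.9), each of the $O(K)$ components with degree in $[\beta K/2,2\beta K]$ has fourth moment at most $e^{-cK}V^2/T$.

For the remaining degrees, use $\|\cdot\|_4^4\le\|\cdot\|_\infty^2\|\cdot\|_2^2$ and (A.6). The part of degree below $\beta K/2$ has fourth moment at most $\kappa^2\sum_{j<\beta K/2}D_j$. The part of degree at least $m=\lfloor2\beta K\rfloor+1$ has fourth moment at most $V(m)\lambda_m\le V^2/D_m$. By (A.4), both are at most $e^{-cK}V^2/T$. The triangle inequality in $L^4$ completes the proof. □

From here on, $R=\{1,\dots,N\}$ denotes the recent lags and $F=\{N+1,\dots,T\}$ the distant ones.

**Lemma 4.** *For all fixed $x,y$ on the sphere, $\operatorname{var}k_F(x,y)\le e^{-cK}V^2$. Moreover,*

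$$\mathbb Ek_F(x,y)=B\sum_jp_jQ_j(x'y/K),$$

*where $V\lesssim B\lesssim V$ and $(p_j)$ is a probability distribution. Under $(p_j)$, the law of $j/K$ converges to $\pi$, and $\sum_{j<\beta K/2}p_j\le e^{-cK}$.*

*Proof.* Consider first the variance. The set $F_s=F\setminus(s-L,s]$ omits every lag that depends on $\varepsilon_s$. The difference $\Delta_s=k_{F_s}-k_F$ has the form $\sum_mf_m(x)f_m(y)$, with at most $L$ functions $f_m$ that are orthonormal in $\mathcal H_{F_s}$.

When (A.8) holds for $F_s$, each $f_m$ satisfies the hypotheses of Lemma 3. On every outcome, $\Delta_s(x,x)\le1$. Cauchy–Schwarz and rotation invariance therefore give

$$\mathbb E\Delta_s(x,y)^2\le\mathbb E\int\Delta_s(x,x)^2\,dx\le L^2e^{-cK}V^2/T+e^{-K^2}.$$

The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Theorem 3.1) states that $\operatorname{var}Z\le\sum_s\mathbb E(Z-Z_s)^2$ when $Z$ is a function of the independent $\varepsilon_s$ and $Z_s$ does not depend on $\varepsilon_s$. Take $Z=k_F(x,y)$ and $Z_s=k_{F_s}(x,y)$. Summing the $T+1$ terms proves the variance bound.

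The mean is a continuous, rotation-invariant, positive semidefinite kernel. It therefore equals $\sum_jb_jQ_j$ with $b_j=\mathbb E\operatorname{tr}(\Pi_jk_F)\ge0$, where $k_F$ acts on $L^2$. The coefficients satisfy

$$a_j(1-T/D_j)\le b_j\le a_j,\qquad b_j\le\kappa D_j+e^{-K^2}a_j. \tag{A.10}$$

For the first pair of bounds, note that $k-k_F$ is a sum of at most $T$ terms $f\otimes f$ with $\|f\|_{\mathcal H}=1$. Each contributes between $0$ and $\lambda_j$ to the trace. For the last bound, (A.8) implies that $k_F$ has operator norm at most $\kappa$.

Put $B=\sum_jb_j$ and $p_j=b_j/B$. By (A.4) and (A.10),

$$V(\ell+h)/2\le B\le V+C\kappa T+e^{-K^2}.$$

Together with (A.5), this gives the bounds on $B$. The same estimates give $\sum_{j<\beta K/2}p_j\le e^{-cK}$ and $\sum_{j<\ell-h'}p_j\to0$.

For $j\ge\ell+h'$, we have $b_j=(1-o(1))a_j$ uniformly. By (R2), the conditional law of $j/K$ on this range converges to $\pi$. If $\pi$ is the point mass at $\beta$, the proof is complete, because $j/K\to\beta$ on the remaining range $\ell-h'\le j<\ell+h'$.

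Otherwise, choose a continuity point $b>\beta$ of $\pi$ with $\pi((b,\infty))>0$. By (R2), both ratios $V(\lceil bK\rceil)/V(\ell\pm h')$ converge to this positive number. Hence $V(\ell-h')/V(\ell+h')\to1$, and the remaining range has mass $o(1)$. □

For $0\le i,i'\le N$, define

$$M_{ii'}=\sum_jp_jQ_j(t_{ii'}),\qquad\Psi_{ii'}=\psi(|\tau_i-\tau_{i'}|),\qquad\text{where }t_{ii'}=y_i'y_{i'}/K.$$

The matrix $\Psi$ is a mixture of exponential correlation matrices with rates at least $\Gamma^2/2$. By (A.7) and a bound on row sums, its eigenvalues lie in a fixed interval $[c,C]$.

**Lemma 5.** *Whp, $t_{ii'}\le1-c/K$ for all distinct $i,i'\le2N$, and*

$$|M_{ii'}|\le Ce^{-c\min(|i-i'|,K)}\qquad\text{for all }i,i'\le N. \tag{A.11}$$

*Moreover, $\|M-\Psi\|\to0$ in probability.*

*Proof.* By Lemma 1, it suffices to consider the original process. Write $u_{i'}=\rho u_i+\sqrt{1-\rho^2}\,Z$, where $\rho=e^{-|\tau_i-\tau_{i'}|/(2K)}$ and $Z$ is a standard normal vector independent of $u_i$. Let $Z^\perp$ be its component orthogonal to $u_i$. Then

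$$1-t_{ii'}^2=(1-\rho^2)\,\|Z^\perp\|^2/\|u_{i'}\|^2.$$

Both squared norms are $K(1+O(K^{-1/4}))$ except with probability $e^{-c\sqrt K}$. A union bound shows that whp, for all pairs,

$$1-t_{ii'}^2=(1+o(1))\big(1-e^{-|\tau_i-\tau_{i'}|/K}\big).$$

The same representation gives $t_{ii'}>0$ whp for all pairs with $|i-i'|\le K$.

It follows that $K(1-t_{ii'}^2)\ge c\min(|i-i'|,K)$. This gives the first claim. With (A.2) and Lemma 4, it also gives (A.11).

By (A.3) and Lemma 4, $M_{ii'}-\Psi_{ii'}\to0$ uniformly on every band of fixed width. The entries outside the band are controlled by (A.11) and the exponential decay of $\psi$. The largest absolute row sum of the symmetric matrix $M-\Psi$ therefore tends to zero. □

**Lemma 6.** *Whp, $\|(G^{-1})_{RR}\|\lesssim1/V$.*

*Proof.* It suffices to bound the $N$ diagonal entries. The entry $(G^{-1})_{ii}$ is the least value of $\|f\|_{\mathcal H}^2$ among functions equal to one at $y_i$ and zero at all other training points. I construct such a function as a product of two factors.

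The first factor handles the nearby training lags $J=\{s\ge1:|s-i|<L\}$. Rescale the Chebyshev polynomial of degree $h'$ to the interval $[-1,1-c/K]$, and normalize it so that $\chi(1)=1$. Then $|\chi|\le1$ on $[-1,1]$, and $|\chi|\le e^{-cK^{1/4}}$ on $[-1,1-c/K]$.

By Lemma 5, the matrix $[\chi(t_{ss'})]_{s,s'\in J}$ differs from the identity by a matrix with absolute column sums below $1/2$. Hence there are coefficients with $\sum_s|\theta_s|\le2$ such that

$$\varphi(y)=\sum_{s\in J}\theta_s\chi(y_s'y/K)$$

equals one at $y_i$ and zero at the other lags in $J$. This function satisfies $\|\varphi\|_\infty\le2$.

The second factor handles the remaining lags. By (R2) and (A.5), there is a degree $n\in[\ell+h,CK]$ with $a_n\gtrsim V$. Consider the harmonics of degree $n$ that vanish at all training lags outside $J$. Let $P(x,y)$ be the kernel of the $L^2$ projection onto this subspace.

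The subspace is independent of $y_i$ and has dimension at least $D_n-T$. Thus $D_n-P(y_i,y_i)$ is nonnegative with mean at most $T$. By Markov's inequality and (A.4), $P(y_i,y_i)\ge D_n/2$ except with probability $2e^{-c\sqrt K}$. Whp this holds for all $i\le N$. The harmonic $Y=P(\cdot,y_i)/P(y_i,y_i)$ then has $Y(y_i)=1$ and $\|Y\|_2^2\le2/D_n$.

The product $f=\varphi Y$ takes the required values and has degree at most $n+h'$. By (R1),

$$\|f\|_{\mathcal H}^2\le\frac{\|f\|_2^2}{\lambda_{n+h'}}\le\frac{8K^{Ah'}}{a_n}\lesssim\frac1V.\qquad\square$$

The last lemma uses the classical contraction argument for Dirichlet forms.

**Lemma 7.** *The solution of (6) is nonnegative, has sum at most one, and satisfies (7).*

*Proof.* For fixed $N$, the solution is continuous in $\pi$. For the first two claims we may therefore assume that $\pi$ has finite support.

The Fourier transform of $\psi(|\cdot|)$ is then $\hat\psi(\omega)=\sum_mq_m/(s_m^2+\omega^2)$, with $q_m,s_m>0$. As a function of $\omega^2$, it is decreasing between consecutive poles and has one simple zero $-t_m^2$ between each pair. Partial fractions give

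$$\frac1{\hat\psi(\omega)}=C_0+C_1\omega^2+\sum_md_m\frac{\omega^2}{\omega^2+t_m^2},\qquad C_0,C_1,d_m>0.$$

For $t>0$ we have $\omega^2/(\omega^2+t^2)=\int(1-\cos\omega s)\tfrac t2e^{-t|s|}\,ds$. The squared Hilbert space norm associated with the kernel $\psi(|s-s'|)$ on the real line is therefore

$$C_0\int f^2+C_1\int(f')^2+\iint\big(f(s)-f(s')\big)^2J(s-s')\,ds\,ds',\qquad J\ge0.$$

Truncating $f$ to $[0,1]$ cannot increase this norm. The minimum-norm interpolant of values in $[0,1]$ is unique, so it takes values in $[0,1]$.

Now $w_i^*$ is the value at $0$ of the interpolant of the $i$th unit vector at $\tau_1,\dots,\tau_N$. The sum $\sum_iw_i^*$ is the value at $0$ of the interpolant of the vector of ones. This proves the first two claims.

Row 1 of (6) now gives $w_1^*\le\psi(\tau_1)$. Subtract row 2 from row 1. Every term with $i'\ge2$ is nonpositive, so

$$\psi(\tau_1)-\psi(\tau_2)\le w_1^*\big(1-\psi(\tau_2-\tau_1)\big).$$

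The last inequality in (7) holds because $\pi$ is supported on $[\beta,\infty)$. □

### B.1. Proof of Theorem 1

Let $\Omega_{ii'}=k_F(y_i,y_{i'})$ for $0\le i,i'\le N$. Block inversion of $G$ gives

$$w_R=\Omega_{RR}^{-1}\Omega_{R0},\qquad\Omega_{RR}^{-1}=(G^{-1})_{RR}.$$

Let $v=M_{RR}^{-1}M_{R0}$. By Lemma 5 and the eigenvalue bounds on $\Psi$, we have $\|v-w^*\|\to0$ in probability and $\|v\|\le C$ whp. It remains to compare $w_R$ with $v$. With $E=\Omega-BM$,

$$w_R-v=\Omega_{RR}^{-1}(E_{R0}-E_{RR}v). \tag{A.12}$$

I bound the columns of $E$ in two groups.

*Columns $i\le N-2L$, including column $0$.* If $i'\le N-L$, the pair $(y_i,y_{i'})$ is independent of $k_F$. Lemma 4 then gives $\mathbb EE_{i'i}^2\le e^{-cK}V^2$.

If $i'>N-L$, then $y_i$ is independent of $(y_{i'},k_F)$. On the event (A.8), Lemma 3 gives

$$k_F(y,y)=\sup\{f(y)^2:f\in\mathcal H_F,\ \|f\|_{\mathcal H}\le1\}\lesssim V \tag{A.13}$$

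uniformly in $y$. On this event, the conditional second moment of $\Omega_{i'i}$ is

$$\|k_F(\cdot,y_{i'})\|_2^2\le\kappa\,k_F(y_{i'},y_{i'})\lesssim V^2/T.$$

Also $|M_{i'i}|\le Ce^{-cK}$ by (A.11). Markov's inequality and a union bound show that whp every entry of $E$ in these columns is at most $e^{-cK}V$ in absolute value.

*Columns $i>N-2L$.* Here $|E_{i'i}|\lesssim V$ by (A.13). I claim that $|v_i|\le e^{-cK}$ whp.

Set to zero all entries of $M$ with $|i-i'|>K$, and call the result $\tilde M$. By (A.11), this changes $v$ by at most $e^{-cK}$, and the eigenvalues of $\tilde M_{RR}$ lie in a fixed interval $[c,C]$. Hence

$$\tilde M_{RR}^{-1}\tilde M_{R0}=C^{-1}\sum_{m\ge0}(I-\tilde M_{RR}/C)^m\tilde M_{R0}.$$

Term $m$ is supported on lags up to $(m+1)K$, and the norms of the terms decrease geometrically. Only terms with $m\ge K$ reach lags beyond $N-2L$. This proves the claim.

Combining the two groups gives $\|E_{R0}-E_{RR}v\|\le e^{-cK}V$ whp. By Lemma 6 and (A.12), $\|w_R-v\|\le e^{-cK+o(K)}$ whp.

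Lemma 7 supplies the stated properties of $w^*$. The lower bound in (7) is a positive continuous function of $(\sigma_1^2,\sigma_2^2)$, which ranges over a compact set. It is therefore bounded away from zero. □

### B.2. Proof of Corollary 1

For the Gaussian kernel with scale $\gamma$, put $\zeta=\gamma^2K$. Its eigenvalues are

$$\lambda_j(\zeta)=C_Ke^{-\zeta}\zeta^{1-K/2}I_{j+K/2-1}(\zeta),$$

where $I_n$ is the modified Bessel function and $C_K$ depends only on $K$ (Minh, Niyogi, and Yao 2006). Amos (1974) shows that, for $n\ge0$ and $\zeta>0$,

$$\frac{\zeta}{n+1+\sqrt{(n+1)^2+\zeta^2}}\le\frac{I_{n+1}(\zeta)}{I_n(\zeta)}\le\frac{\zeta}{n+\sqrt{n^2+\zeta^2}}. \tag{A.14}$$

This gives (R1) for Gaussian frequencies.

Multiplying (A.14) by (A.1) gives upper and lower bounds on $a_{j+1}/a_j$. Both are decreasing in $j$ and increasing in $\gamma$. As $j/K\to b>0$, both converge to

$$\frac{1+b}{b}\cdot\frac{\gamma^2}{b+\frac12+\sqrt{(b+\frac12)^2+\gamma^4}}.$$

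This limit is below, equal to, or above one according as $\gamma^2$ is below, equal to, or above $b(1+b)$.

Let $\beta_0\ge0$ solve $\beta_0(1+\beta_0)=\gamma^2$. For every $\epsilon>0$, the $a_j$ rise geometrically up to $(\beta_0-\epsilon)K$ and fall geometrically beyond $(\beta_0+\epsilon)K$. Thus (R2) holds with $\pi$ the point mass at $\max(\beta,\beta_0)$. The function $\psi$ is then exponential, so $\psi(\tau_i)=\psi(\tau_i-\tau_1)\psi(\tau_1)$, and (8) solves (6).

For heavy-tailed frequencies, $\lambda_j=\mathbb E\lambda_j(\xi)$ is decreasing in $j$. Choose $v$ with $\mathbb P(1\le\xi\le v)>0$. The function $e^\zeta\lambda_j(\zeta)$ is a power series with nonnegative coefficients. Hence $\lambda_j(\zeta)\le e^v\lambda_j(\zeta')$ whenever $\zeta\le1\le\zeta'\le v$. The event $\{\xi\ge1\}$ therefore contributes at least a fixed fraction of $\lambda_j$. Applying (A.14) on this event proves (R1).

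Now let $m/K\to b>0$ and fix $\epsilon>0$. By the monotone bounds above, the Gaussian tail $V(m)$ is at most $e^{-cK}$ uniformly over $\gamma^2\le b(1+b)-\epsilon$. It is at least $1-e^{-cK}$ uniformly over $\gamma^2\ge b(1+b)+\epsilon$. Averaging over $\gamma^2=\xi/K$ and letting $\epsilon\to0$ gives

$$V(m)\sim c\,\big(Kb(1+b)\big)^{-\nu}.$$

So (R2) holds with $\pi((b,\infty))=\big(\Gamma^2/(b(1+b))\big)^\nu$ for $b\ge\beta$. Substituting in (5) gives the stated $\psi$. □

### B.3. Proofs of Propositions 1 and 2

Let $q$ bound the degree of $\mu$. By Jensen's inequality, $\lambda_0=\int k(x,y)\,dy$ is at least $e^{-\gamma_K^2K}$ with Gaussian frequencies. It is at least $\mathbb Ee^{-\xi}$ with heavy-tailed frequencies. By (R1) and Section B.2, every wide kernel therefore satisfies

$$T^{-1/2}/\lambda_q\le e^{-cK},\qquad V(\ell-h')\to0. \tag{A.15}$$

For $z>0$, define $\|f\|_{(z)}^2=\|f\|_{\mathcal H}^2+z^{-1}\sum_{i=1}^Tf(y_i)^2$. For $z=0$, put $\|f\|_{(0)}=\|f\|_{\mathcal H}$ on functions that vanish at all training points. In either case, Lemma 2 applied to all $T$ lags shows that whp

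$$\|f\|_2^2\le e^{2\sqrt K}\,T^{-1}\|f\|_{(z)}^2. \tag{A.16}$$

*Bias.* Let $\hat\mu$ be the fit, with penalty $z\ge0$, to the noiseless values $\mu(y_i)$. The conditional mean of the forecast is $\hat\mu(x_t)$. For $f=\mu-\hat\mu$, the normal equations give

$$\|f\|_{(z)}^2=\langle\mu,f\rangle_{\mathcal H}\le\|\mu\|_2\|f\|_2/\lambda_q.$$

By (A.15) and (A.16), $\|f\|_\infty\le\|f\|_{(z)}\le e^{-cK}$ whp. This proves (10) and its analogue for $z>0$.

*Proposition 1.* Put $m=\hat\mu(x_t)=\mu_t+o_p(1)$, and note that $\mu_t=O_p(1)$. The shocks are independent of the predictors, so

$$\mathbb E_x[\hat r_{t+1|t}r_{t+1}]=m\mu_t+\sum_{i\ge1}w_ic_i.$$

Only finitely many $c_i$ are nonzero, so Theorem 1 gives (11).

With IID shocks, the forecast has conditional variance $c_0\|w\|^2\ge c_0w_1^2$. The timing return has conditional mean $m\mu_t$ and conditional variance

$$(m^2+c_0\|w\|^2)(\mu_t^2+c_0)-m^2\mu_t^2\ \ge\ c_0(m^2+c_0w_1^2).$$

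Since $w_1=w_1^*+o_p(1)$ and $w_1^*$ is bounded away from zero, the remaining claims follow.

*Proposition 2.* The vector $w^z$ minimizes

$$\Big\|k(\cdot,y_0)-\sum_iw_ik(\cdot,y_i)\Big\|_{\mathcal H}^2+z\|w\|^2.$$

By the Woodbury identity, the minimum equals $\sup\{f(y_0)^2:\|f\|_{(z)}\le1\}$. Apply (A.6) with $m=\ell-h'$, and then (A.4), (A.15), and (A.16). Whp,

$$\sqrt z\,\|w^z\|\le Ce^{\sqrt K-cK^{3/4}}+V(\ell-h')^{1/2}\to0.$$

The conditional variance of the forecast is at most $\big(c_0+2\sum_{i\ge1}|c_i|\big)\|w^z\|^2$. Together with the bias bound, this completes the proof. □
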